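# Exact adaptive density deconvolution with dependent inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the marginal density of a stationary sequence $(X_k)$ from $Z_k=X_k+\varepsilon_k$. The errors are i.i.d. and ordinary smooth of order $\gamma>1/2$, and each input may depend on the past errors. A single estimator mimics the best monotone Fourier filter, with leading constant arbitrarily close to one and remainder $O(1/n)$. This holds when the dependence coefficients are $O(k^{-a})$, with $a>1$ for strong mixing and $a>1+1/(2\gamma+1)$ for $\tau$-dependence. Neither exponent can be lowered. We also find the exact range of mixing exponents, which includes long memory, in which Pinsker's constant remains attainable. The estimator attains it throughout that range.

## 1. Introduction

Consider the observations
$$Z_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,$$
where $(X_k)_{k\ge1}$ is strictly stationary with unknown marginal density $g$, and the errors are i.i.d. with known density $f$. We want to estimate $g$ in mean integrated squared error (MISE), knowing neither its smoothness nor the strength of the dependence. The Fourier transform of $f$ is assumed to be of order $|x|^{-\gamma}$ at infinity, and throughout the paper
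$$d=2\gamma+1>2.$$

In the independent framework, the optimal rates go back to Fan (1991), and Comte, Rozenholc and Taupin (2006) reach them by model selection. Exact constants originate with Pinsker (1980). They are attained adaptively by blockwise shrinkage: see Efromovich and Pinsker (1984), Cavalier and Tsybakov (2002) for Gaussian inverse problems, and Rigollet (2006) and Efromovich (2008) for directly observed densities on the line.

For dependent inputs, the closest results are Theorem 5.2 of Comte, Dedecker and Taupin (2008a) and Theorem 4.1 of their paper (2008b) on ARCH models, in the numbering of the arXiv versions. Both bound the risk of a penalized projection estimator by a multiple of the best bias–variance sum, plus $O(1/n)$. The table compares them with our result when the coefficients are $O(k^{-a})$.

| | Factor on the variance | Mixing | $\tau$-dependence | Inputs may depend on past errors |
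|---|---|---|---|---|
| Comte et al. (2008a) | at least $300$ | $\beta$, with $a>2+2/d$ | $a>2+4/d$ | no |
| Comte et al. (2008b) | more than $300$ | $\beta$, with $a>4$ | $a>4+2/d$ and $\gamma\ge3/2$ | yes |
| Theorem 5.2 below | $1+\eta$ | $\alpha$, with $a>1$ | $a>1+1/d$ | yes |

Our oracle ranges over all monotone filters, of which projections are a special case. We also drop the assumption $\int x^2g^2<\infty$.

Without noise, Lerasle (2011) obtains leading constants tending to one, under $a>3$ in the $\beta$-mixing case. Ammous, Dedecker and Duval (2023) review the mixing conditions used for adaptation in that setting. Under long memory, Kulik (2008) studies non-adaptive deconvolution, and Deb and Mukherjee (2024) show that i.i.d. rates can survive non-summable mixing in several learning problems.

Section 4 treats linear estimators and identifies the exact minimax risk for independent inputs. Section 5 contains the main results: the oracle inequality, and necessary and sufficient conditions on $a$ for attaining that minimax risk. To our knowledge these results are new. Super smooth errors are not considered.

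The estimator is a blockwise shrinkage of the full-sample empirical characteristic function. Medians over a fixed number of subsamples determine the weights and guard against rare long excursions of the input. The median device is that of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). It was used for mixing data by Lerasle and Oliveira (2011) and by Lovas and Tukora (2026). The separation of noise and input fluctuations comes from Comte, Dedecker and Taupin (2008a).

## 2. Measures of dependence

Let $\mathcal M_i=\sigma(X_1,\dots,X_i)$, which is trivial for $i\le0$, and let $\mathcal G_i=\sigma(X_l,\ l\ge i)$. Set
$$\alpha(k)=\sup_i\sup_{E\in\mathcal M_i,\,E'\in\mathcal G_{i+k}}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,\qquad \beta(k)=\sup_i\mathbb E\sup_{E\in\mathcal G_{i+k}}|\mathbb P(E|\mathcal M_i)-\mathbb P(E)|.$$
Then $\alpha(k)\le\beta(k)$. The pairwise coefficient $\beta_1(k)$ is the total variation distance between the law of $(X_1,X_{1+k})$ and the product of its marginals. If $\mathbb E|X_1|<\infty$, set
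$$\tau(k)=\sup\ \mathbb E\sup_\Phi\big|\mathbb E(\Phi(X_{i_1},\dots,X_{i_l})|\mathcal M_i)-\mathbb E\Phi(X_{i_1},\dots,X_{i_l})\big|.$$
The outer supremum is over $i,l\ge1$ and $i+k\le i_1<\dots<i_l$. The inner one is over the functions that are 1-Lipschitz for the norm $l^{-1}\sum|x_r|$.

### 2.1. Coupling

Apply the coupling of Dedecker and Prieur (2005, Section 7.1) successively to intervals $I_1<I_2<\cdots$ separated by gaps of length $k$. On an enlarged space, this gives independent vectors $(X'_i)_{i\in I_l}$, distributed as $(X_i)_{i\in I_l}$, such that
$$\mathbb E\delta_l\le\tau(k),\qquad\text{where }\delta_l=|I_l|^{-1}\sum_{i\in I_l}|X_i-X_i'|.\tag{2.1}$$

### 2.2. Covariance inequalities

Let $u$ and $y$ be bounded variables in a separable Hilbert space, measurable for $\mathcal M_i$ and $\mathcal G_{i+k}$ respectively, with $\mathbb Ey=0$. Dehling and Philipp (1982) show that $|\mathbb E\langle u,y\rangle|\le C\|u\|_\infty\|y\|_\infty\alpha(k)$, with $C$ absolute. Taking for $u$ the direction of $\mathbb E(y|\mathcal M_i)$ gives
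$$\mathbb E|\mathbb E(y|\mathcal M_i)|\le C\|y\|_\infty\alpha(k).\tag{2.2}$$
We also use the bound
$$|\mathrm{Cov}(e^{ixX_1},e^{ixX_{1+k}})|\le\min\{2\beta_1(k),\,|x|\tau(k)\}\tag{2.3}$$
from Comte, Dedecker and Taupin (2008a, Section 6.1).

### 2.3. An example

The lower bounds use the following hidden Markov chain. Take a density $g_0$, a finite family of densities $(g_\omega)_{\omega\in\Omega}$, and numbers $p\in(0,1)$ and $N\ge1$. Let $\varpi$ put mass $1-p$ at $0$ and spread mass $p$ uniformly on $\Omega$. Draw $S_1$ from $\varpi$. At each later time, redraw the state from $\varpi$ with probability $1/N$, and keep it otherwise. Let $X_k$ be the quantile of $g_{S_k}$ at an independent uniform variable, and take the errors independent of the inputs.

Restart the chain at time $i$ from an independent state, keeping the same redraws and uniform variables. The resulting future is independent of $\mathcal M_i$. It coincides with the original one after the first redraw, and at once if both states are $0$. Hence
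$$\beta(k)\le2pe^{-k/N},\qquad\tau(k)\le2pe^{-k/N}\max_\omega W_1(g_\omega,g_0),\tag{2.4}$$
where $W_1$ is the $\mathbb L_1$ distance between distribution functions. Note that $e^{-k/N}\le C(a)(N/k)^a$.

Let $\bar g$ be the marginal density, and write $\mathbb E_g$ for expectation under i.i.d. inputs with density $g$, independent of the errors. Restricting to the events on which $S_1=\dots=S_n$, we get, for any estimator $\hat g$,
$$\mathbb E\|\hat g-\bar g\|^2\ge\Big(1-p-\frac{np}N\Big)\mathbb E_{g_0}\|\hat g-\bar g\|^2+p\Big(1-\frac1N\Big)^{n-1}\min_{\omega\in\Omega}\mathbb E_{g_\omega}\|\hat g-\bar g\|^2.\tag{2.5}$$

## 3. Assumptions and estimators

Write $u^*(x)=\int e^{ixy}u(y)dy$ and $\|u\|^2=\int|u|^2$. For $s,L>0$, let
$$\|u\|_{(s)}^2=\frac1{2\pi}\int|x|^{2s}|u^*(x)|^2dx,\qquad\mathcal S(s,L)=\{g\text{ a density}:\|g\|_{(s)}^2\le L\}.$$
On this Sobolev ball, $\|g\|^2\le1+L$.

### 3.1. Assumptions on the model

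The first two assumptions hold throughout.

**(A1)** For some $\gamma>1/2$, $|f^*(x)|\asymp(1+|x|)^{-\gamma}$ on $\mathbb R$.

**(A2)** Each $\varepsilon_k$ is independent of $\mathcal F_{k-1}=\sigma(X_1,\dots,X_k,\varepsilon_1,\dots,\varepsilon_{k-1})$.

Assumption (A2) holds if the two sequences are independent. It also allows recursions such as $X_{k+1}=\Phi(X_k,Z_k)$. The next assumption is needed only for the minimax statements.

**(A3)** The function $f^*$ is $C^1$, $|(f^*)'(x)|\le C(1+|x|)^{-\gamma}$, and $|x|^\gamma|f^*(x)|\to\kappa>0$ as $|x|\to\infty$.

Laplace errors satisfy (A1) and (A3), as do Gamma errors of shape $\gamma>1/2$.

### 3.2. Linear estimators and the oracle

For an interval of integers $I$, put
$$Y_I(x)=\frac1{|I|}\sum_{k\in I}\frac{e^{ixZ_k}}{f^*(x)}=g^*(x)+\xi_I(x)+\nu_I(x),$$
where
$$\nu_I(x)=\frac1{|I|}\sum_{k\in I}e^{ixX_k}-g^*(x),\qquad\xi_I=\frac1{|I|}\sum_{k\in I}\zeta_k,\qquad\zeta_k(x)=e^{ixX_k}\Big(\frac{e^{ix\varepsilon_k}}{f^*(x)}-1\Big).$$
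By (A2), the $\zeta_k$ are martingale differences for $(\mathcal F_k)$. The index $0$ stands for $I_0=\{1,\dots,n\}$.

Let $\mathcal W$ be the set of even functions $w:\mathbb R\to[0,1]$ that are nonincreasing on $[0,\infty)$ and satisfy $w/f^*\in\mathbb L_2$. Define $\hat g_w$ by $\hat g_w^*=wY_0$, and set
$$R_n(w,g)=\frac1{2\pi}\int(1-w)^2|g^*|^2+\frac1{2\pi n}\int\frac{w^2}{|f^*|^2},\qquad\mathcal R_n(g)=\inf_{w\in\mathcal W}R_n(w,g).$$
In the independent framework, $R_n(w,g)$ exceeds the exact MISE of $\hat g_w$ by at most $\|g\|^2/n$. For $w=\mathbf 1_{[-\pi m,\pi m]}$, it is the quantity $\|g-g_m\|^2+\Delta(m)/n$ of Comte, Dedecker and Taupin (2008a).

### 3.3. Construction of the adaptive estimator

*Subsamples.* Let $h=\lceil9d+4d/(d-2)\rceil$ and $K=4h-1$. We have not tried to optimize these numbers. If $n<2K$, set $\tilde g=0$. Otherwise let $q=\lfloor n/(2K)\rfloor$ and
$$I_l=\{(2l-2)q+1,\dots,(2l-1)q\},\qquad1\le l\le K.$$
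We write $Y_l,\xi_l,\nu_l$ for $Y_{I_l},\xi_{I_l},\nu_{I_l}$.

*Frequency bands.* Define $0=t_0<t_1<\cdots$ and $B_j=\{t_{j-1}\le|x|<t_j\}$ by
$$\frac1{2\pi}\int_{B_j}|f^*|^{-2}=\Delta_j:=e^{\sqrt j}.$$
Let $\rho=\ln n$, let $J$ be the first index with $\Delta_J\ge n\rho^2$, and let $T=t_J$. On $B_j$ we use the real Hilbert space of functions with $u(-x)=\overline{u(x)}$ and norm $|u|_j^2=(2\pi)^{-1}\int_{B_j}|u|^2$. Set
$$\sigma_j^2=\frac{\Delta_j}n,\qquad\bar\sigma_j^2=\frac{\Delta_j}q\le4K\sigma_j^2,\qquad\eta_j=\frac1{j+1}.$$

*The estimator.* On each band $B_j$ with $j\le J$, proceed as follows. Medians are taken over $1,\dots,K$, and ties are broken by the smallest index.

1. Let $c_j$ be the function $Y_l$, $1\le l\le K$, that minimizes $\mathrm{med}_{l'}|Y_l-Y_{l'}|_j$.
2. Let $\bar Y_j$ be the projection of $Y_0$ on the ball of centre $c_j$ and radius $7\bar\sigma_j$.
3. Put $\hat e_j=\big[(1-\eta_j)\,\mathrm{med}_l|Y_l|_j^2-\bar\sigma_j^2\big]_+$ and $\hat w_j=\hat e_j/(\hat e_j+\sigma_j^2)$.
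4. Let $\tilde g^*$ on $B_j$ be the projection of $\hat w_j\bar Y_j$ on the ball of centre $0$ and radius $\rho$.

Finally, set $\tilde g^*(x)=0$ for $|x|\ge T$. The estimator $\tilde g$ depends only on the data and on $f$.

## 4. Risk bounds for the linear estimators

Under (A3), define
$$W=\Big(\frac{\pi\kappa^2nL(s+d)(2s+d)}s\Big)^{1/(2s+d)},\qquad P_n(s,L)=\frac{2s+d}d\,L\,W^{-2s}.$$
Thus $P_n(s,L)$ is an explicit multiple of $n^{-2s/(2s+d)}$.

**Proposition 4.1.**

1. For every $w\in\mathcal W$,
$$\big(\mathbb E\|\hat g_w-g\|^2\big)^{1/2}\le R_n(w,g)^{1/2}+\Big(\frac1{2\pi}\int w^2\,\mathbb E|\nu_0|^2\Big)^{1/2}.$$
2. Under (A3), the filter $w(x)=(1-|x/W|^s)_+$ satisfies $\sup_{\mathcal S(s,L)}R_n(w,g)\le(1+o(1))P_n(s,L)$.
3. Under (A3), $\inf_{\hat g}\sup_{\mathcal S(s,L)}\mathbb E_g\|\hat g-g\|^2\ge(1-o(1))P_n(s,L)$, the infimum being over all estimators.

Parts 2 and 3 are Pinsker's theorem for this model. They serve as our benchmark, and we prove them for completeness.

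Suppose that $\sum\beta_1(k)<\infty$ or $\sum\tau(k)<\infty$. For the filter of part 2, (2.3) shows that the last integral in part 1 is $O(W^2/n)=o(P_n)$. Either condition therefore preserves Pinsker's constant when $(s,L)$ is known. We shall see that neither suffices for adaptation.

## 5. Risk bounds for the adaptive estimator

### 5.1. A general bound

Let $V_j$ be the $h$-th largest of $|\nu_1|_j,\dots,|\nu_K|_j$. The hypothesis below involves the law of the inputs only.

**Theorem 5.1.** Let $\|g\|\le M$, $0<b'<b\le\gamma$ and $p\ge\max(3,d/b')$. Let $\Lambda\ge1$, and put $\mu_j=\Lambda\sigma_jt_j^{-b}$. Assume that, for a nonincreasing function $\psi\ge0$, all $j\le J$ and all $x>0$,
$$\mathbb E|\nu_0|_j\le\mu_j,\qquad\mathbb P(V_j>x)\le(\mu_j/x)^p+\psi(x).\tag{5.1}$$
Then, for every $\eta>0$,
$$\mathbb E\|\tilde g-g\|^2\le(1+\eta)\mathcal R_n(g)+\frac{C\Lambda^{d/b'}}n+C(\ln n)^6\int_0^\rho x\psi(x)dx,$$
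where $C$ depends only on $f,M,\eta,b,b',p$.

### 5.2. Oracle inequalities for dependent inputs

For $0<a\le1$, let
$$r(a)=\min\Big\{a,\ 1-\frac{d(1-a)}{2\gamma(1+a)}\Big\}.$$

**Theorem 5.2.** Let $\|g\|\le M$. For every $\eta>0$ and every $n$,
$$\mathbb E\|\tilde g-g\|^2\le(1+\eta)\inf_{w\in\mathcal W}R_n(w,g)+Cn^{-r}\tag{5.2}$$
in each of the following cases.

1. $\alpha(k)\le Ak^{-a}$. One may take $r=1$ if $a>1$, and any $r<r(a)$ if $a\le1$.
2. $\tau(k)\le Ak^{-a}$. One may take $r=1$ if $a>1+1/d$, and any $r<1$ if $a=1+1/d$.
3. $\mathbb E|\sum_{k=1}^N(e^{ixX_k}-g^*(x))|^4\le AN^2$ for all $x$ and $N$. One may take $r=1$.

The constant $C$ depends only on $f,M,\eta,A,a,r$.

The estimator does not depend on $\eta$. Hence, whenever $n^r\mathcal R_n(g)\to\infty$, its risk is at most $1+o(1)$ times that of the best monotone filter applied to independent data. Condition 3 involves only the four-dimensional marginals of the input.

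### 5.3. Exact constants and optimality of the conditions

Fix $A>0$. Let $\mathcal P_\alpha(a)$, $\mathcal P_\beta(a)$ and $\mathcal P_\tau(a)$ be the classes of models satisfying (A2) in which the corresponding coefficient is at most $Ak^{-a}$ for all $k\ge1$. Let $\mathcal P_1$ be the class defined by $\sum_{k\ge1}\beta_1(k)\le A$. For such a class $\mathcal P$, put
$$\mathcal E_n(\hat g;\mathcal P,s,L)=P_n(s,L)^{-1}\sup\mathbb E\|\hat g-g\|^2,$$
where the supremum is over the models of $\mathcal P$ with $g\in\mathcal S(s,L)$. Finally, set
$$a^*(s)=\max\Big\{\frac{2s}{2s+2\gamma+1},\ \frac{2s+1}{2s+4\gamma+1}\Big\}<1.$$

**Theorem 5.3.** Assume (A3).

1. Let $s,L>0$, and let $\mathcal P$ be $\mathcal P_\alpha(a)$ or $\mathcal P_\beta(a)$. If $a>a^*(s)$, then $\mathcal E_n(\tilde g;\mathcal P,s,L)\to1$. If $a\le a^*(s)$, then $\liminf_n\inf_{\hat g}\mathcal E_n(\hat g;\mathcal P,s,L)>1$.
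2. If $a\ge1+1/d$, then $\limsup_n\mathcal E_n(\tilde g;\mathcal P_\tau(a),s,L)\le1$ for all $s,L>0$. If $a<1+1/d$, no sequence of estimators satisfies $\mathcal E_n(\hat g;\mathcal P_\tau(a),s,L)=O(1)$ for all $s,L>0$.
3. No sequence of estimators satisfies $\mathcal E_n(\hat g;\mathcal P_1,s,L)=O(1)$ for all $s,L>0$.

The negative statements remain true if the inputs are required to be independent of the errors.

Consequently, no estimator satisfies (5.2) with $r=1$ for every $\eta$ under a mixing exponent below $1$, or under a $\tau$-exponent below $1+1/d$. Part 3 shows that pairwise summability, which Comte, Dedecker and Taupin (2008a) prove sufficient for super smooth errors, is insufficient here for any method.

For Laplace errors, their Theorem 5.2 requires $a>12/5$ for $\beta$-mixing and $a>14/5$ for $\tau$-dependence. These conditions become $a>1$ and $a>6/5$. On the ball of order $s=2$, Pinsker's constant is attainable under mixing exactly when $a>4/9$.

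## 6. Proofs

### 6.1. Proof of Proposition 4.1

Part 1 follows from Minkowski's inequality, since $\mathbb E\xi_0=0$ and $\mathbb E|\xi_0(x)|^2\le n^{-1}|f^*(x)|^{-2}$.

In part 2, the bias term is at most $LW^{-2s}$. The variance term is equivalent to
$$\frac{W^d}{\pi\kappa^2n}\int_0^1(1-u^s)^2u^{d-1}du=\frac{2s}dLW^{-2s}.$$

For part 3 we use the classical route, through a nearly Gaussian prior and the van Trees inequality (Gill and Levit, 1995). Fix a small $\eta>0$, then a large $\lambda\ge1$, and let $n\to\infty$. The constants in $O(\eta)$ are absolute.

*The perturbations.* Let $\chi$ be the convolution of $\mathbf 1_{[0,1]}$ with a smooth density supported in $[0,\eta]$. Then $\sum_{l\in\mathbb Z}\chi(\cdot+l)=1$ and $1-\eta\le\int\chi^2\le1$. For $k\ge1$ and $\omega_k=2\pi k/\lambda$, put
$$\varphi_k(y)=\lambda^{-1/2}\chi(y/\lambda)e^{-i\omega_ky},\qquad\varphi_{k,1}=\sqrt2\,\mathrm{Re}\,\varphi_k,\qquad\varphi_{k,2}=\sqrt2\,\mathrm{Im}\,\varphi_k.$$
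These functions have integral zero. For real $v$, apply Parseval's identity to the $\lambda$-periodization of $v\chi(\cdot/\lambda)$. Since $\sum_l\chi^2(\cdot+l)\le1$, this gives
$$\sum_{k,i}\langle v,\varphi_{k,i}\rangle^2\le\|v\|^2.\tag{6.1}$$

Keep only the indices with $\eta W\le\omega_k\le(1-\eta)W$, and set $u_\vartheta=\sum\vartheta_{k,i}\varphi_{k,i}$. Leibniz' rule and Parseval's identity give
$$\|u_\vartheta\|_{(s)}\le CW^s\|\vartheta\|_{\ell_2}\tag{6.2}$$
for integer orders, and Hölder's inequality extends this to all orders.

*The Fisher information.* Take a density $p_0$ with $\|p_0\|_{(s)}<\infty$, such that $p_0\ge1-4\eta$ on $[-\eta,1+2\eta]$ and $p_0(y)\ge c/(1+y^2)$ everywhere. Let $g_0=\lambda^{-1}p_0(\cdot/\lambda)$ and
$$p_\lambda(y)=\lambda(g_0*f)(\lambda y)=\mathbb Ep_0(y-\varepsilon_1/\lambda).$$
For large $\lambda$, we have $\|g_0\|_{(s)}\le\eta\sqrt L/4$. Moreover, $p_\lambda\ge1-5\eta$ on the support of $\chi$, and $p_\lambda(y)\ge c'/(1+y^2)$ with $c'$ independent of $\lambda$.

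We can write $\varphi_k*f(y)=f^*(\omega_k)\lambda^{-1/2}\chi_k(y/\lambda)e^{-i\omega_ky}$, where
$$\chi_k^*(u)=\chi^*(u)\,\frac{f^*(\omega_k+u/\lambda)}{f^*(\omega_k)}.$$
By (A1) and (A3), the derivative of the last ratio is bounded by $C\lambda^{-1}(1+|u|)^\gamma$. Since $\chi^*$ is a Schwartz function, $\int(1+y^2)|\chi_k-\chi|^2\le C\lambda^{-2}$ uniformly in $k$. For large $\lambda$ it follows that
$$n\int\frac{|\varphi_k*f|^2}{g_0*f}=\frac1{z_k}\int\frac{|\chi_k|^2}{p_\lambda}\le\frac{1+O(\eta)}{z_k},\qquad z_k:=\frac1{n\lambda|f^*(\omega_k)|^2}.\tag{6.3}$$

*The prior.* First take the $\vartheta_{k,i}$ independent, centred and Gaussian, with variances
$$v_k=(1-\eta)z_k\big((W/\omega_k)^s-1\big)\asymp W^{-2s-1}.$$
Since $\|\varphi_k\|_{(s)}^2\le(1+o(1))\omega_k^{2s}$, a Riemann sum gives $\mathbb E\|u_\vartheta\|_{(s)}^2\le(1-\eta+o(1))L$. By (6.2) and the Gaussian Poincaré inequality, $\mathrm{Var}\|u_\vartheta\|_{(s)}=O(1/W)$.

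The function $u_\vartheta$ is $\chi(\cdot/\lambda)$ times a Gaussian trigonometric polynomial of degree $O(W)$ and pointwise variance $O(W^{-2s})$. Bernstein's inequality reduces the supremum of this polynomial to a maximum over $O(W)$ points. Hence $\|u_\vartheta\|_\infty=O_{\mathbb P}(W^{-s}\sqrt{\ln W})$. With probability tending to one, therefore,
$$\mathcal N(\vartheta):=\max\big\{\|u_\vartheta\|_{(s)}/\sqrt L,\ 2\lambda\|u_\vartheta\|_\infty/\eta\big\}\le1-\eta/3.$$

Let $\Psi$ be a Lipschitz function with values in $[0,1]$, equal to $1$ up to $1-\eta/3$ and to $0$ beyond $1-\eta/4$. Our prior is the Gaussian density multiplied by $\Psi^2(\mathcal N(\vartheta))$ and renormalized. Its support is compact. On that support, $g_\vartheta=g_0+u_\vartheta$ belongs to $\mathcal S(s,L)$ and is at least $(1-\eta)g_0$.

The partial derivatives of $\Psi\circ\mathcal N$ are $O(W^s)=o(v_k^{-1/2})$. The information of the prior in the coordinate $\vartheta_{k,i}$ is therefore at most $(1+o(1))/v_k$.

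*Conclusion.* Let $\mathcal I_{k,i}$ be the prior mean of $n\int(\varphi_{k,i}*f)^2/(g_\vartheta*f)$. The van Trees inequality gives
$$\mathbb E\langle\hat g-g_\vartheta,\varphi_{k,i}\rangle^2\ge\frac{\|\varphi_{k,i}\|^4}{\mathcal I_{k,i}+(1+o(1))/v_k}.$$
Here $\|\varphi_{k,i}\|^2\to\int\chi^2$, and (6.3) gives $\mathcal I_{k,1}+\mathcal I_{k,2}\le2(1+O(\eta))/z_k$. By (6.1) and convexity, the Bayes risk is eventually at least $1-O(\eta)$ times
$$2\sum_kz_k\big(1-(\omega_k/W)^s\big)\sim\frac{W^d}{\pi\kappa^2n}\int_\eta^{1-\eta}(1-u^s)u^{d-1}du.$$
For $\eta=0$ the right-hand side equals $P_n(s,L)$. Letting $\eta\to0$ ends the proof. ∎

### 6.2. Proof of Theorem 5.1

Since $\|\tilde g\|^2\le J\rho^2$, we may assume that $n$ is large, and in particular that $\rho\ge M$. Put
$$\mathcal L_j=|\tilde g^*-g^*|_j,\qquad e_j=|g^*|_j^2,\qquad w_j=\frac{e_j}{e_j+\sigma_j^2},\qquad O_j=w_j\sigma_j^2,\qquad\Pi=\int_0^\rho x\psi(x)dx.$$
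In Steps 1–4 we fix $j$ and usually omit it. The last projection in the definition of $\tilde g$ gives $\mathcal L\le\min(|\hat w\bar Y-g^*|,2\rho)$.

**Step 1: a bound valid for every sample.** Let $\Gamma=\mathrm{med}_l|Y_l-g^*|$. At least $2h$ of the $Y_l$ lie within $\Gamma$ of $g^*$. By the choice of $c$, at least $2h$ lie within $2\Gamma$ of $c$. These two sets meet, so
$$|c-g^*|\le3\Gamma,\qquad|\bar Y-g^*|\le3\Gamma+7\bar\sigma.\tag{6.4}$$
Moreover, $|g^*|\le\Gamma+\mathrm{med}_l|Y_l|\le\Gamma+\sqrt2(\sqrt{\hat e}+\bar\sigma)$ and $(1-\hat w)\sqrt{\hat e}\le\sigma/2$. Hence $(1-\hat w)|g^*|\le\Gamma+3\bar\sigma$.

Let $U$ be the $h$-th largest of $|\xi_1|,\dots,|\xi_K|$. Then $\Gamma\le U+V$, and so
$$\mathcal L\le\min(4U+4V+10\bar\sigma,\ 2\rho).\tag{6.5}$$

**Step 2: the exceptional events.** Call the block $l$ *noisy* if
$$\big||\xi_l|^2-\bar\sigma^2\big|>\eta_j\bar\sigma^2/8\qquad\text{or}\qquad|\langle g^*,\xi_l\rangle|>\eta_j\bar\sigma|g^*|/8.$$
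By Lemmas 7.1 and 7.3, the conditional probability of this event, given the past of the block, is at most $C\eta_j^{-2}t_j^{-1/3}\le Ct_j^{-1/4}$. Let $N_j$ be the event that at least $h$ blocks are noisy. Successive conditioning gives
$$\mathbb P(N_j)\le Ct_j^{-h/4},\qquad\mathbb P(U>x)\le2^K(\bar\sigma/x)^{2h}.$$
Thus $\mathbb EU^4\le C\sigma^4$. By the Cauchy–Schwarz inequality and $h\ge9d$,
$$\mathbb E[(U+\bar\sigma)^2;N_j]\le C\sigma_j^2t_j^{-h/8}\le Cn^{-1}t_j^{-d/8}.\tag{6.6}$$
Next, (5.1) gives, for every $u>0$,
$$\mathbb E[(V\wedge\rho)^2;V>u]=\int_0^\rho2x\,\mathbb P(V>x\vee u)dx\le3\mu^pu^{2-p}+2\Pi.\tag{6.7}$$
Define the good event $G_j=N_j^c\cap\{V\le\eta_j\bar\sigma/8\}$.

**Step 3: the risk on $G_j$.** Assume that $16K\eta_j\le1$, and put $Q=e+\bar\sigma^2\le4K(e+\sigma^2)$. On $G_j$, more than half of the blocks are not noisy and satisfy $|\nu_l|\le\eta_j\bar\sigma/8$. For these blocks $\big||g^*+\xi_l|^2-Q\big|\le\eta_jQ/4$, and
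$$\big||Y_l|^2-Q\big|\le\eta_jQ,\qquad|Y_l-g^*|\le2\bar\sigma.$$

The first inequality gives $e-2\eta_jQ\le\hat e\le e$. Hence $\hat w\le w$ and $1-\hat w\le(1+16K\eta_j)(1-w)$. Since also $w-\hat w\le w$, we obtain
$$(w-\hat w)^2\le16K\eta_j\,w(1-w).\tag{6.8}$$

The second inequality and (6.4) give $|c-g^*|\le6\bar\sigma$. The ball defining $\bar Y$ thus contains the ball of centre $g^*$ and radius $\sigma$. Projection on it is 1-Lipschitz and its diameter is $14\bar\sigma$, so
$$|\bar Y-g^*-\xi_0|\le\min(|\nu_0|,14\bar\sigma)+(|\xi_0|-\sigma)_+.$$
We have $(|\xi_0|-\sigma)^2\le\sigma^{-2}(|\xi_0|^2-\sigma^2)^2$. Lemma 7.3 and (5.1) therefore yield
$$\mathbb E[|\bar Y-g^*-\xi_0|^2;G_j]\le C\sigma^2\big(\mu/\sigma+t_j^{-1/3}\big).\tag{6.9}$$

Now write
$$\hat w\bar Y-g^*=\big[w(g^*+\xi_0)-g^*\big]-(w-\hat w)(g^*+\xi_0)+\hat w(\bar Y-g^*-\xi_0).$$
The first term has second moment at most $(1-w)^2e+w^2\sigma^2=O_j$. For the second term, use (6.8) and $w(1-w)(e+\sigma^2)=O_j$. For the third, use (6.9) and $\hat w^2\sigma^2\le O_j$. Minkowski's inequality gives
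$$\mathbb E[\mathcal L_j^2;G_j]\le O_j\Big(1+C\big(\eta_j+\Lambda t_j^{-b}+t_j^{-1/3}\big)^{1/2}\Big)^2.\tag{6.10}$$

**Step 4: the risk outside $G_j$.** On $N_j^c$ we have $U\le2\bar\sigma$. Thus (6.5) implies
$$\mathcal L^2\mathbf 1_{G_j^c}\le C(U+\bar\sigma)^2\mathbf 1_{N_j}+C\eta_j^{-2}(V\wedge\rho)^2\mathbf 1_{\{V>\eta_j\bar\sigma/8\}}.$$
By (6.6) and (6.7),
$$\mathbb E[\mathcal L_j^2;G_j^c]\le\frac Cn\big(t_j^{-d/8}+j^p\Lambda^pt_j^{d-pb}\big)+Cj^2\Pi.\tag{6.11}$$

**Step 5: summation.** Let $t_*=C_\eta\Lambda^{1/b'}$. Choose $C_\eta\ge1$ so large that, whenever $t_j>t_*$, Step 3 applies and the bound (6.10) is at most $(1+\eta)O_j$. Since $pb'\ge d$, Lemma 7.1 gives
$$\sum_{t_j>t_*}j^p\Lambda^pt_j^{d-pb}\le\Lambda^pt_*^{d-pb'}\sum_jj^pt_j^{-p(b-b')}\le Ct_*^d.$$

For $t_j\le t_*$, use (6.5), and (6.7) with $u=\mu_j$, to get $\mathbb E\mathcal L_j^2\le C(\sigma_j^2+\mu_j^2+\Pi)$. By Lemma 7.1 again,
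$$\sum_{t_j\le t_*}(\sigma_j^2+\mu_j^2)\le\frac Cn\big(t_*^d+\Lambda^2t_*^{d-2b'}\big)\le\frac{Ct_*^d}n.$$

Altogether,
$$\sum_{j\le J}\mathbb E\mathcal L_j^2\le(1+\eta)\sum_{j\le J}O_j+\frac{C\Lambda^{d/b'}}n+CJ^3\Pi.$$
Parseval's identity and Lemma 7.2 complete the proof, after a change of $\eta$. ∎

### 6.3. Proof of Theorem 5.2 (1) and (3)

Let $\ell_j$ be the Lebesgue measure of $B_j$ divided by $2\pi$. Lemma 7.1 gives $\sqrt{\ell_j/n}\le C\sigma_jt_j^{-\gamma}$.

In case (1), the blocks are separated by gaps of length $q$. For any $h$ of them, the probability that all satisfy $|\nu_l|_j>x$ is at most $\mathbb P(|\nu_1|_j>x)^h+h\alpha(q)$. By Markov's inequality and Lemma 7.4, (5.1) holds with $p=h$, $b=\gamma$, $\psi=Cn^{-a}$ and
$$\Lambda=C\quad\text{if }a>1,\qquad\Lambda=Cn^{(1-a)/(2+2a)}\quad\text{if }a<1.$$
Apply Theorem 5.1 with $b'$ close to $\gamma$. The case $a=1$ follows by lowering $a$ slightly.

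In case (3), Jensen's inequality gives $\mathbb E|\nu_l|_j^4\le C\ell_j^2/n^2$ for $0\le l\le K$. By a union bound, (5.1) holds with $p=4$, $b=\gamma$, $\Lambda=C$ and $\psi=0$. Since $4\gamma>d$, Theorem 5.1 applies. ∎

### 6.4. Proof of Theorem 5.2 (2)

Let $b=\gamma-1/2$, so that $hb>d$. By (2.3),
$$\mathbb E|\nu_l|_j^2\le C\ell_jt_j/n\le C\sigma_j^2t_j^{-2b},\qquad0\le l\le K.\tag{6.12}$$

Let $k_T$ be the uniform density on $[-1/T,1/T]$, and let $H=1+\|k_T*g\|_\infty$. Denote by $F_I$ the distribution function of the empirical measure of $(X_i)_{i\in I}$ convolved with $k_T$. Its mean $F$ is $H$-Lipschitz. Put $D_I=\|F_I-F\|_\infty$.

Couple the $K$ blocks as in (2.1), and mark with a prime the quantities computed from the copies. Apply Lemma 7.5 with $\omega$ close to $1/2$. Since $T^d\le Cn(\ln n)^4$, we get
$$\mathbb P(TD'_{I_l}>H)\le CT^2(\ln n)^Cn^{-2\omega}\le Cn^{-(d-2)/(2d)}.\tag{6.13}$$

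Let $\Theta^2=16HT\sum_l\delta_l$, and suppose that $V_j>x$ and $\Theta\le x/2$. By Lemma 7.6, at least $h$ blocks then satisfy $|\nu'_l|_j>x/2$ or $TD'_{I_l}>H$. The copies are independent, and $h(d-2)/(2d)\ge2$. Hence (6.12) and (6.13) give (5.1) with
$$p=h,\qquad\Lambda=C,\qquad\psi(x)=Cn^{-2}+\mathbb P(\Theta>x/2).$$
Since $\mathbb E\Theta^2\le CHTn^{-a}$, Theorem 5.1 yields
$$\mathbb E\|\tilde g-g\|^2\le(1+\eta)\mathcal R_n(g)+C/n+CHz,\qquad z=(\ln n)^8n^{1/d-a}.$$

It remains to bound $H$, since $g$ need not be bounded. Esseen's concentration inequality (Petrov, 1995, Chapter 1) states that
$$\sup_y\mathbb P(|X_1-y|\le1/T)\le CT^{-1}\int_{-T}^T|g^*|.$$
For $w\in\mathcal W$, the Cauchy–Schwarz inequality and $T\le Cn$ give
$$\int_{-T}^T|g^*|\le\int w+\int_{-T}^T(1-w)|g^*|\le\|f^*\|\,\|w/f^*\|+\sqrt{2T}\,\|(1-w)g^*\|\le C\sqrt{nR_n(w,g)}.$$
Thus $H\le1+C\sqrt{n\mathcal R_n(g)}$, and
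$$CHz\le\eta\mathcal R_n(g)+C'(n^{-1}+nz^2).$$
Finally, $nz^2=O(1/n)$ if $a>1+1/d$, and $nz^2=(\ln n)^{16}/n$ if $a=1+1/d$. ∎

### 6.5. Proof of Theorem 5.3

For $a\le1$, the inequality $r(a)>2s/(2s+d)$ is equivalent to $a>a^*(s)$. The positive statements thus follow from Theorem 5.2 and Proposition 4.1.

For the negative statements we use the chains of Section 2.3. The classes grow as $a$ decreases, and $\mathcal P_\beta(a)\subset\mathcal P_\alpha(a)$. In part 1 it therefore suffices to treat $\mathcal P_\beta(a)$ at the two exponents defining $a^*(s)$. Write $P_n=P_n(s,L)$.

**The case $a=2s/(2s+d)$.** We may assume that $\hat g$ has maximal risk at most $2P_n$. By Proposition 4.1, some $g_0\in\mathcal S(s,L)$ satisfies $\mathbb E_{g_0}\|\hat g-g_0\|^2\ge(1-o(1))P_n$. Choose $g_1\in\mathcal S(s,L)$ with $\|g_1-g_0\|$ at least one third of the diameter of the ball.

Take $\Omega=\{1\}$, $N=n$ and $p=c_0n^{-a}$, so that $p\asymp P_n$. By (2.4), the model is in $\mathcal P_\beta(a)$ if $c_0$ is small. By convexity, $\bar g\in\mathcal S(s,L)$.

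We have $\|\bar g-g_0\|=O(p)=o(\sqrt{P_n})$. Since $\mathbb E_{g_1}\|\hat g-g_1\|^2\le2P_n$, the quantity $\mathbb E_{g_1}\|\hat g-\bar g\|^2$ is bounded away from zero. Hence (2.5) bounds the risk below by $(1-o(1))P_n+cp$, as required.

**The case $a=(2s+1)/(2s+4\gamma+1)$.** We hide a narrow bump in a rarely visited state, as in lower bounds for contamination models (Liu and Gao, 2019). Fix a small $\eta>0$. Take $N=(n/\eta)^{1/(1+a)}$ and $p=c_0N^{-a}$, where $c_0=c_0(a,A)\le1$ is small enough for (2.4) to give $\beta(k)\le Ak^{-a}$. Then
$$np/N\le\eta,\qquad p^2=c_0^2(\eta/n)^{(2s+1)/(2s+d)}.$$

Let $\Omega=\{1\}$, and let $g_1$ be a Gaussian density with mean $y_0$ and with variance chosen so that $p^2\|g_1\|_{(s)}^2=\eta L$. By scaling,
$$p^2\|g_1\|^2=c\,\eta^\upsilon P_n,\qquad\upsilon=\frac1{2s+1}+\frac{2s}{2s+d}<1,$$
where $c>0$ does not depend on $\eta$ or $n$.

For large $n$, Proposition 4.1 applied to $\hat g/(1-p)$ gives $g_0\in\mathcal S(s,(1-2\eta)L)$ with
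$$\mathbb E_{g_0}\|\hat g-(1-p)g_0\|^2\ge(1-3\eta)P_n.$$
Let $y_0\to\infty$ with $n$ fixed. Then $g_1\to0$ weakly for both $\|\cdot\|$ and $\|\cdot\|_{(s)}$, so $\bar g=(1-p)g_0+pg_1$ eventually belongs to $\mathcal S(s,L)$. By (2.5) and Fatou's lemma, the maximal risk is at least
$$(1-p-\eta)(1-3\eta+c\eta^\upsilon)P_n.$$
Since $\upsilon<1$, the limit of this factor exceeds $1$ when $\eta$ is small.

**Parts 2 and 3.** Suppose that $\hat g$ attains the rate $n^{-2s/(2s+d)}$ on every ball. Let $g_0$ be the standard Gaussian density. Take a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\|\phi\|_\infty\le g_0(1)$. For $0<s<1/2$ and $\omega\in\Omega=\{-1,1\}^m$, put
$$g_\omega(y)=g_0(y)+m^{-s}\sum_{i=0}^{m-1}\omega_i\phi(my-i).$$
By interpolation between the orders $0$ and $1$, these densities lie in a ball $\mathcal S(s,L)$ that does not depend on $m$. Moreover,
$$\|g_\omega-g_0\|=\|\phi\|m^{-s},\qquad W_1(g_\omega,g_0)\le m^{-1-s}.$$

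Take $m=\lfloor c_1n^{1/(2s+d)}\rfloor$ with $c_1$ small. The assumed rate on $\mathcal S(s,L)$ forces $\mathbb E_{g_\omega}\|\hat g-g_0\|^2\ge\|\phi\|^2m^{-2s}/4$ for every $\omega$. The chain with $N=n$ has marginal density exactly $g_0$, so (2.5) gives
$$\mathbb E\|\hat g-g_0\|^2\ge c\,p\,m^{-2s}.\tag{6.14}$$

In part 2 we may assume that $1\le a<1+1/d$. By (2.4), the choice $p=c_0m^{1+s}n^{-a}$ is admissible for small $c_0$. The right-hand side of (6.14) is then of order $n^{-a+(1-s)/(2s+d)}$. For small $s$, this is $n^{-1+\epsilon}$ with $\epsilon>0$.

In part 3, the density of $(X_1,X_{1+k})$ differs from $g_0\otimes g_0$ by
$$(1-1/n)^k\,p\,m^{-2s}\sum_i\phi(my-i)\phi(my'-i).$$
Thus $\sum_{k\ge1}\beta_1(k)\le npm^{-2s-1}$, and $p=Am^{2s+1}/n$ is admissible. The right-hand side of (6.14) is then of order $m/n$, which is again $n^{-1+\epsilon}$ with $\epsilon>0$.

However, $g_0$ belongs to a Sobolev ball of every order. By assumption, the risk at $g_0$ is therefore $O(n^{-1+\epsilon'})$ for every $\epsilon'>0$. This is a contradiction. ∎

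## 7. Technical lemmas

**Lemma 7.1.** Uniformly in $j\ge1$,
$$\sum_{i\le j}\Delta_i\asymp t_j^d,\qquad1+|x|\asymp t_j\ \text{ on }B_j,\qquad\ell_j\asymp\Delta_jt_j^{-2\gamma}\ge c\,t_j/j.$$
For all $k,\epsilon>0$, $\sum_jj^kt_j^{-\epsilon}<\infty$. Moreover, $J\le C(\ln n)^2$ and $T^d\le Cn(\ln n)^4$.

*Proof.* The first relation follows from (A1). Since $\Delta_{j+1}/\Delta_j$ is bounded, it implies the second, which gives the order of $\ell_j$. The remaining claims follow from $e^{\sqrt j}\le\sum_{i\le j}\Delta_i\le je^{\sqrt j}$ and the definition of $J$. ∎

**Lemma 7.2.** If $\|g\|\le M$ and $n\ge n_0(\eta,M)$, then
$$\sum_{j\le J}O_j+\frac1{2\pi}\int_{|x|\ge T}|g^*|^2\le(1+\eta)\mathcal R_n(g)+\frac{C(\eta)}n.$$

*Proof.* This is the usual comparison between blockwise and monotone filters (Cavalier and Tsybakov, 2002). Since $0\in\mathcal W$, it suffices to consider filters with $R_n(w,g)\le M^2$. We have
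$$O_j=\min_v\{(1-v)^2e_j+v^2\sigma_j^2\}\le\frac1{2\pi}\int_{B_j}(1-w)^2|g^*|^2+w(t_{j-1})^2\frac{\Delta_j}n.$$
For $j>j_0(\eta)$ we have $\Delta_j\le(1+\eta)\Delta_{j-1}$. The last term is then at most $(1+\eta)(2\pi n)^{-1}\int_{B_{j-1}}w^2|f^*|^{-2}$. For $j\le j_0(\eta)$, the last terms add up to at most $C(\eta)/n$.

Finally, $w(T)^2\Delta_J/n\le M^2$, so $w(T)\le M/\rho$. For large $n$, this gives $1\le(1+\eta)(1-w)^2$ on $\{|x|\ge T\}$. ∎

**Lemma 7.3.** Let $I$ be an interval, $v=\Delta_j/|I|$, and $\mathbb E'=\mathbb E(\cdot|\mathcal F_{\min I-1})$. For deterministic $u$,
$$\mathbb E'|\xi_I|_j^2\le v,\qquad\mathbb E'\langle u,\xi_I\rangle_j^2\le Ct_j^{-1/3}v|u|_j^2,\qquad\mathbb E'(|\xi_I|_j^2-v)^2\le Ct_j^{-1/3}v^2.$$

*Proof.* We have $|\zeta_k(x)|=|e^{ix\varepsilon_k}-f^*(x)|/|f^*(x)|$. Hence
$$\mathbb E(|\zeta_k|_j^2\,|\,\mathcal F_{k-1})\le\Delta_j,\qquad\big||\zeta_k|_j^2-\Delta_j\big|\le C\Delta_jt_j^{-\gamma}.$$
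Let $u$ be $\mathcal F_{k-1}$-measurable, and put $y(x)=\overline{u(x)}e^{ixX_k}/f^*(x)$. By (A2), the Cauchy–Schwarz inequality and $f^*\in\mathbb L_2$,
$$\mathbb E(\langle u,\zeta_k\rangle_j^2|\mathcal F_{k-1})\le\frac1{4\pi^2}\iint_{B_j^2}y(x)\overline{y(x')}f^*(x-x')\,dx\,dx'\le C|u|_j^2t_j^{2\gamma}\ell_j^{1/2}\le C|u|_j^2\Delta_jt_j^{-1/3}.$$
The first two claims follow from the orthogonality of martingale differences.

For the third claim, let $S_k=\sum_{i\in I,\,i\le k}\zeta_i$ and write
$$|I|^2(|\xi_I|_j^2-v)=\sum_{k\in I}(|\zeta_k|_j^2-\Delta_j)+2\sum_{k\in I}\langle S_{k-1},\zeta_k\rangle_j.$$
The first sum is at most $C|I|\Delta_jt_j^{-\gamma}$ in absolute value. The second is a martingale whose conditional second moment is at most $C|I|^2\Delta_j^2t_j^{-1/3}$. ∎

**Lemma 7.4.** Let $\alpha(k)\le Ak^{-a}$, and let $I$ be an interval of length $N$. Then $\mathbb E|\nu_I|_j\le C\sqrt{\ell_j}\,N^{-1/2}$ if $a>1$, and $\mathbb E|\nu_I|_j\le C\sqrt{\ell_j}\,N^{-a/(1+a)}$ if $a<1$.

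*Proof.* We use a standard splitting. Put $y_k(x)=e^{ixX_k}-g^*(x)$, so that $|y_k|_j\le2\sqrt{\ell_j}$. For an integer $m\ge1$, let $y_k'=y_k-\mathbb E(y_k|\mathcal M_{k-m})$. By (2.2), $\mathbb E|y_k-y_k'|_j\le C\sqrt{\ell_j}\,\alpha(m)$.

The conditional expectation $\mathbb E(y'_{k+i}|\mathcal M_k)$ vanishes for $i\ge m$. For $1\le i<m$, it equals $\mathbb E(y_{k+i}|\mathcal M_k)-\mathbb E(y_{k+i}|\mathcal M_{k+i-m})$. In that case (2.2) gives $|\mathbb E\langle y_k',y_{k+i}'\rangle_j|\le C\ell_j\alpha(i)$. Therefore
$$\mathbb E|\nu_I|_j\le C\sqrt{\ell_j}\Big[N^{-1/2}\Big(1+\sum_{1\le i<m}\alpha(i)\Big)^{1/2}+\alpha(m)\Big].$$
Let $m\to\infty$ if $a>1$, and take $m=\lceil N^{1/(1+a)}\rceil$ if $a<1$. ∎

The last two lemmas use the notation of Section 6.4.

**Lemma 7.5.** Let $\tau(k)\le A/k$ and $0<\omega<1/2$. For every interval $I$ of length $N\le n$,
$$\mathbb ED_I^2\le C(A,\omega)\,H\,(\ln n)^{1/(1-2\omega)}N^{-2\omega}.$$

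*Proof.* For any two distribution functions $F_1$ and $F_2$,
$$\|F_1-F\|_\infty\le\|F_2-F\|_\infty+\Big(2H\int|F_1-F_2|\Big)^{1/2}.\tag{7.1}$$
Indeed, suppose that $F_1(y)-F(y)=\|F_2-F\|_\infty+z$ with $z>0$. Then $(F_1-F_2)(y+v)\ge z-Hv$ for $v\ge0$, so $\int|F_1-F_2|\ge z^2/(2H)$. Negative deviations are handled symmetrically.

Let $\phi(N)=(\mathbb ED_I^2)^{1/2}$. Fix an integer $m$, suppose that $N\ge2m$, and let $k=\lfloor N/(2m)\rfloor\ge N/(4m)$. Cut $I$ into $2m$ intervals of length $k$ and a remainder. If $I^{\rm o}$ and $I^{\rm e}$ are the unions of the odd and of the even intervals, then
$$D_I\le\tfrac12(D_{I^{\rm o}}+D_{I^{\rm e}})+1/k.$$

Couple the odd intervals by (2.1), so that $\mathbb E\int|F_{I^{\rm o}}-F'_{I^{\rm o}}|\le A/k$. Up to an error $1/n$, the supremum $D'_{I^{\rm o}}$ may be restricted to the $n-1$ quantiles of $F$ of orders $i/n$.

Nemirovski's inequality (Dümbgen et al., 2010) states that $\mathbb E\|\sum y_l\|_\infty^2\le2e\ln n\sum\mathbb E\|y_l\|_\infty^2$ for independent centred vectors of $\mathbb R^n$, $n\ge3$. Combine it with (7.1), and treat the even intervals in the same way. For some $C_1=C_1(A)\ge1$, we obtain
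$$\phi(N)\le\sqrt{2e\ln n/m}\;\phi(k)+C_1\sqrt{H/k}.$$

Choose the smallest $m$ with $\sqrt{2e\ln n/m}\,(4m)^\omega\le1/2$, so that $m\le C(\ln n)^{1/(1-2\omega)}$. The bound $\phi(N)\le4C_1\sqrt{Hm}\,N^{-\omega}$ holds for $N<2m$ because $\phi\le1$. The last display extends it to all $N\le n$ by induction. ∎

**Lemma 7.6.** If $TD'_{I_l}\le H$, then $|\nu_l-\nu_l'|_j^2\le16HT\delta_l$ for all $j\le J$.

*Proof.* Put $u=2/T$ and $G=F_{I_l}-F'_{I_l}$. The function $G$ has compact support, and $\int|G|\le\delta_l$. Over an interval of length $u$, $F'_{I_l}$ increases by at most $Hu+2D'_{I_l}\le2Hu$. For fixed $y$, the sequence $G_i=G(y+iu)$, $i\in\mathbb Z$, therefore satisfies $G_{i+1}-G_i\ge-2Hu$.

Let $\Phi_i=G_i|G_i|$. Then
$$\tfrac12(G_{i+1}-G_i)^2\le|\Phi_{i+1}-\Phi_i|\le|G_{i+1}-G_i|\,(|G_i|+|G_{i+1}|).$$
Since $(\Phi_i)$ vanishes at both ends, its upward and downward variations are equal. Hence
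$$\sum_i(G_{i+1}-G_i)^2\le4\sum_i(\Phi_i-\Phi_{i+1})_+\le16Hu\sum_i|G_i|.$$

Integrating over $y\in[0,u)$ shows that the function $u^{-1}[G(\cdot+u/2)-G(\cdot-u/2)]$ has squared norm at most $8HT\delta_l$. Its Fourier transform is $(k_T^*)^2(\nu_l-\nu_l')$. On $[-T,T]$ we have $(k_T^*)^4\ge\sin^41>1/2$, and the result follows from Parseval's identity. ∎

## References

Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.

Cavalier, L. and Tsybakov, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* 123.

Comte, F., Dedecker, J. and Taupin, M. L. (2008a). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.* 17. arXiv:math/0606166.

Comte, F., Dedecker, J. and Taupin, M. L. (2008b). Adaptive density estimation for general ARCH models. *Econometric Theory* 24. arXiv:math/0609745.

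Comte, F., Rozenholc, Y. and Taupin, M. L. (2006). Penalized contrast estimator for adaptive density deconvolution. *Canad. J. Statist.* 34.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probab. Theory Related Fields* 132.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10.

Dümbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* 117.

Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* 36.

Efromovich, S. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. *Autom. Remote Control* 45.

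Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17.

Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Stat.* 2.

Lerasle, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. *Ann. Statist.* 39.

Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Stat.* 13.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

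Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory.* Oxford University Press.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16.

Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* 12.
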